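# Privacy and Projection Errors Do Not Add: Unbiased Aggregation of $\ell_1$-Clipped Gradients with Few Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework for private federated matrix factorization bounds gradients in $\ell_1$, projects them, and aggregates them securely without bias. Its error bound is a projection term plus a privatization term. We ask whether the optimal error splits in the same way. For $n$ users, dimension $d$, $b$ bits and $(\alpha,\epsilon)$-Rényi privacy, it does if and only if $\alpha\le2$. For $\alpha>2$ and $b<n\epsilon$, the privatization error is multiplied by $(n\epsilon/b)^{(\alpha-2)/(\alpha-1)}$, up to a logarithm. We determine the optimal error up to constants for every fixed $\alpha>1$ and $\epsilon\le 1$. Under pure and approximate differential privacy the additional term is $d/(n\epsilon b)$, within one logarithm. The lower bounds hold even for a trusted curator, and the upper bounds use one round of secure aggregation. In particular, an accuracy that costs $O(\log d)$ bits without privacy can cost $\Theta(n)$ bits with it.

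## 1. Introduction

In federated matrix factorization (MF), each user holds a gradient matrix with one row per item. The DPMF-RP framework (Anonymous) shortens this matrix by a sparse random projection, which does not increase $\ell_1$ sensitivity. It then applies the unbiased Poisson binomial mechanism (Chen et al., 2022b) under secure aggregation (SecAgg). The projected dimension is chosen to balance a projection error against a privatization error.

Such sums are often optimal. For $\ell_2$-bounded vectors, the error under both constraints is essentially the larger of the errors under each constraint alone. This holds in the local model (Chen et al., 2020) and under SecAgg (Chen et al., 2022a). The $\ell_1$ ball is different: it is far easier to compress, yet at Rényi orders $\alpha\ge2$ it is no easier to privatize without bias. We therefore ask: *for $\ell_1$-clipped gradients, is the best unbiased error the sum of the price of privacy and the price of compression?*

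The answer depends on the Rényi order. An unbiased estimate must respond to every user. A short message can do so by responding rarely and strongly. Privacy of order above two limits such responses, so the message must carry some information about each of the $n$ users.

We make three contributions.

- **A joint lower bound.** It can exceed both separate bounds by a polynomial factor. It holds for a trusted curator, and requires only that the expected estimate be aligned with the true gradient (Theorem 5.5).
- **A matching protocol.** It is exactly unbiased and uses messages of fixed length. It is optimal up to constants for $\alpha\le2$, and up to a factor $O(\log(e/\epsilon))$ for $\alpha>2$ (Theorem 5.3).
- **Pure and approximate privacy.** We extend both bounds to these notions, where the exponent becomes one (Theorem 5.6).

*Table 1. Mean squared error for $\epsilon=1$ and $b\le n\le d$, without logarithms. Here $\gamma=(\alpha-2)/(\alpha-1)$. The first two rows show what earlier techniques give with optimally calibrated noise.*

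| Method | Error |
|---|---|
| Projection with linear decoding | $d/n^2+d/b$ |
| CountSketch with median decoding | $d/n^2+d/b^2$ |
| **Optimum, $\alpha=2$** | $d/n^2+1/b$ |
| **Optimum, $\alpha>2$** | $(d/n^2)(n/b)^\gamma+1/b$ |
| **Optimum, pure or approximate privacy** | $d/(nb)$ |

## 2. Literature Review

**Communication under SecAgg.** Chen et al. (2022a) treat $\ell_2$-bounded inputs. The closest work to ours is Chen et al. (2023), which determines, up to logarithms, the bits needed to estimate histograms at central $\ell_\infty$ accuracy. Both papers obtain communication lower bounds by inserting the private accuracy into a non-private compression bound. That method cannot detect an interaction between the two constraints.

**Private sketches.** Larsen et al. (2021) show that median decoding of CountSketch (Charikar et al., 2004) has variance quadratic in the inverse width. Pagh and Thorup (2022) show that Gaussian noise combines with the median at almost no extra cost. Aumüller et al. (2021) give compact central representations with error comparable to the Laplace mechanism. In the setting of Table 1, these methods reach central accuracy with about $n$ bits. We show that this is necessary for unbiased estimation, and improve on the median by a factor $n/b$ below that size.

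**Privacy lower bounds.** The privacy-only bound at order two is an instance of the Chapman–Robbins (1951) inequality; see Nikolov and Tang (2024) for general unbiased mean estimation. Shvets (2026) shows that order two is critical for the optimality of randomized response in the local model, with no bit constraint. Epasto et al. (2026) prove that privacy increases the memory needed for streaming problems. Our curator has unlimited memory, and only the length of its answer is restricted.

**Techniques we borrow.** Uniform reports as a privacy blanket come from Balle et al. (2019), and Luo et al. (2022) combine them with hashing. Our privacy proof uses the clone decomposition of Feldman et al. (2021) and Girgis et al. (2021). Gascón et al. (2023) use subsampling followed by a decodable linear code, without privacy. Our choice of the least loaded row follows Count-Min (Cormode and Muthukrishnan, 2005).

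## 3. Preliminaries

### 3.1. Gradient Aggregation

Consider one round of MF with $n$ participating users, $m$ items and $k$ latent factors, and put $d=mk$. After clipping and scaling, user $i$ holds $x_i\in\mathbb R^d$ with $\|x_i\|_1\le1$. The target is $\mu=\frac1n\sum_ix_i$. The *error* of an estimator is
$$\mathcal E=\sup_{x_1,\dots,x_n}\mathbb E\|\hat\mu-\mu\|_2^2.$$
It is *unbiased* if $\mathbb E\hat\mu=\mu$ for all inputs. It is *aligned* if it meets the weaker condition $\langle\mathbb E\hat\mu,\mu\rangle\ge\frac12\|\mu\|_2^2$ for all inputs.

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on $\alpha$.

### 3.2. Differential Privacy

Neighboring datasets differ in one user's vector. Let $P$ and $Q$ be the corresponding output laws.

- $(\epsilon,\delta)$-differential privacy (DP) requires $P(A)\le e^\epsilon Q(A)+\delta$ for all events $A$.
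- $(\alpha,\epsilon)$-Rényi DP (RDP; Mironov, 2017) requires $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha\le\epsilon$.

Put $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=|u|^\alpha$ otherwise. Then $(1+u)^\alpha-1-\alpha u\asymp\psi(u)$ on $[-1,\infty)$, because the ratio is continuous and positive, with positive finite limits at $0$ and $\infty$. Hence
$$e^{(\alpha-1)D_\alpha(P\|Q)}-1\asymp\mathbb E_Q\,\psi(dP/dQ-1).\tag{1}$$
The left side is jointly convex in $(P,Q)$.

### 3.3. Secure Aggregation

A *$b$-bit SecAgg protocol* uses an abelian group $G$ with $|G|\le2^b$ and public randomness $W$ independent of the data. Each user sends a randomized element of $G$. The server sees only $W$ and the sum $Y$ (Bonawitz et al., 2017), and the pair $(W,Y)$ must be private. All users follow the protocol.

Our lower bounds hold for the larger class of *$b$-bit curator schemes*. Here one party sees all the data and sends a $b$-bit message $Y$. The estimate is a function of $Y$ and data-independent randomness $W$, and only the estimate must be private.

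Throughout, $0<\epsilon\le1$ and $b$ is an integer with $C_0\log(2nd)\le b\le d$, where $C_0$ is a large absolute constant. We write
$$E_{\rm priv}=\frac d{n^2\epsilon}\min\Big\{1,\frac nd\Big\}^{\max\{2-\alpha,0\}},\quad E_{\rm com}=\frac{\log(ed/b)}b,\quad t=\frac{n\epsilon}b,\quad\gamma=\frac{\alpha-2}{\alpha-1}.$$
The first two quantities are the separate prices of privacy and of compression.

## 4. Proposed Method

### 4.1. Sampled Sparse Projection

The parameters are a projected dimension $p\le d$ and a real sample size $0<K\le\min\{n,p\}$. Put $\eta=K/n$ and $B=\lceil2K\rceil$. Let $U$ be the uniform law on $\Omega=[p]\times\{\pm1\}$.

For each row $r\in\{1,2\}$, draw independent uniformly random public functions $h_r:[d]\to[p]$ and $\sigma_r:[d]\to\{\pm1\}$. In training, these are redrawn every round. User $i$ forms a probability law on $\Omega$:
$$\pi_{i,r}=\frac12\sum_j|x_{ij}|\,\delta_{(h_r(j),\,\sigma_r(j)\operatorname{sgn}x_{ij})}+\Big(1-\frac{\|x_i\|_1}2\Big)U.$$
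Note that $\pi_{i,r}\ge U/2$.

A *table* for row $r$ is produced as follows. Each user, independently with probability $\eta$, contributes one token drawn from $\pi_{i,r}$. The table $Z\in\mathbb N^\Omega$ counts these tokens, and $|Z|$ is their number. The constant $\tilde K=\mathbb E[|Z|\,1\{|Z|\le B\}]$ does not depend on the data.

**Algorithm 1.**

1. For each row, the users produce two independent tables, a *pilot* and a *main* table. They send them through SecAgg with the code of Lemma 4.2.
2. The server replaces each table $Z$ by $Z\,1\{|Z|\le B\}/\tilde K$. Call the results $\hat\pi_r^{\rm pil}$ and $\hat\pi_r^{\rm main}$.
3. For each coordinate $j$ and row $r$, it computes
$$\ell_{r,j}=2\big[\hat\pi_r^{\rm pil}(h_r(j),+1)+\hat\pi_r^{\rm pil}(h_r(j),-1)\big],$$
$$\hat\mu_{r,j}=2\sigma_r(j)\big[\hat\pi_r^{\rm main}(h_r(j),+1)-\hat\pi_r^{\rm main}(h_r(j),-1)\big].$$
4. It outputs $\hat\mu_j=\hat\mu_{r(j),j}$, where $r(j)$ minimizes $\ell_{r,j}$ and ties go to row 1.

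The pilot steers each coordinate away from collisions with heavy coordinates. It ignores the signs, so this choice introduces no bias.

### 4.2. Privacy Analysis

**Theorem 4.1.** *For every $\alpha>1$ and every value of the public randomness, the server's view in Algorithm 1 is $(\alpha,\epsilon')$-RDP with*
$$\epsilon'\lesssim\frac Kp\,\psi\Big(\frac pn\Big).$$

The proof is in Appendix A.

### 4.3. Communication and Computation Analysis

**Lemma 4.2.** *Algorithm 1 can be implemented with $\log|G|\lesssim K\log(ep/K)+\log(2np)$.*

*Proof.* There are $J=\binom{2p+B}B$ tables with $|Z|\le B$. Take a prime $q\in(J^2,2J^2]$. Since $q>B$, these tables are distinct modulo $q$. A random linear form on $\mathbb F_q^\Omega$ identifies a given pair with probability $1/q$. By a union bound, some linear form $\varphi$ is injective on all $J$ tables.

Each user applies the additive map $Z\mapsto(|Z|\bmod(n+1),\,\varphi(Z))$ to her own contribution. The sum reveals $|Z|$, and determines $Z$ when $|Z|\le B$. Four tables cost $O(\log(n+1)+B\log(e(2p+B)/B))$ bits, which is within the stated bound. ∎

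This code is decoded by exhaustive search. For polynomial time, identify $\Omega$ with elements of a prime field of size above $\max\{2p,B\}$. Replace $\varphi$ by the first $B$ power sums of the tokens, and decode by Newton's identities (Eppstein and Goodrich, 2011). This costs $O((K+1)\log(2np))$ bits.

## 5. Utility Analysis

### 5.1. Error Bound on Gradients

We first show that discarding overfull tables is harmless.

**Lemma 5.1.** *Fix the public randomness. Let $\hat\pi$ be a normalized table for row $r$, and let $\bar\pi=\frac1n\sum_i\pi_{i,r}$. For every $f:\Omega\to\mathbb R$,*
$$\mathbb E\langle f,\hat\pi\rangle=\langle f,\bar\pi\rangle,\qquad\operatorname{Var}\langle f,\hat\pi\rangle\le\frac8K\langle f^2,\bar\pi\rangle.$$

*Proof.* The event $F=\{|Z|\le B\}$ depends only on who contributes. By symmetry, the probability that user $i$ contributes and $F$ holds is $\tilde K/n$. This gives the mean.

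By Markov's inequality, $\tilde K=K\Pr[\operatorname{Bin}(n-1,\eta)<B]\ge K/2$. By Chebyshev's inequality, $\Pr[F^c]\le1/K$. For $X=\langle f,Z\rangle$ we have $\operatorname{Var}X\le K\langle f^2,\bar\pi\rangle$ and $(\mathbb EX)^2\le K^2\langle f^2,\bar\pi\rangle$. Therefore
$$\operatorname{Var}(X1_F)\le\mathbb E(X1_F-\mathbb EX)^2\le\operatorname{Var}X+(\mathbb EX)^2\Pr[F^c]\le2K\langle f^2,\bar\pi\rangle.$$
Dividing by $\tilde K^2$ completes the proof. ∎

**Theorem 5.2.** *Algorithm 1 is unbiased and has error $\mathcal E\le386\,d/(Kp)$.*

*Proof.* Put $a_l=\frac1n\sum_i|x_{il}|$, so that $\sum_la_l\le1$. Fix $j$ and condition on $h=(h_1,h_2)$. Let $A_r$ be the sum of $a_l$ over all $l\ne j$ with $h_r(l)=h_r(j)$. In row $r$, the bucket of $j$ has $\bar\pi$-mass
$$\rho_r=\frac{a_j+A_r}2+\frac{1-\frac12\sum_la_l}p.$$
Put $v=32(\rho_1+\rho_2)/K$.

Given the signs as well, $\hat\mu_{r,j}$ has mean $\mu_j+\sum_l\sigma_r(j)\sigma_r(l)\mu_l$, where the sum is over the same colliding $l$. Averaging over the signs and using Lemma 5.1, we find that $\hat\mu_{r,j}$ has mean $\mu_j$ and variance at most $v+A_r^2$.

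The law of the pilot bucket totals does not depend on the signs. So, given $h$, the index $r(j)$ is independent of the signs and the main tables. This proves unbiasedness.

The difference $\ell_{1,j}-\ell_{2,j}$ has mean $A_1-A_2$ and variance at most $v$. If $A_1\ne A_2$, Chebyshev's inequality shows that the heavier row is chosen with probability at most $v/(A_1-A_2)^2$. Thus
$$\mathbb E[A_{r(j)}^2\mid h]\le2\min\{A_1,A_2\}^2+2v\le2A_1A_2+2v.$$

Finally, $A_1$ and $A_2$ are independent with means at most $1/p$. Hence
$$\mathbb E(\hat\mu_j-\mu_j)^2\le\frac2{p^2}+\frac{96}K\Big(a_j+\frac3p\Big).$$
Sum over $j$ and use $K\le p\le d$. ∎

### 5.2. Optimal Choice of Projected Dimension

**Theorem 5.3.** *For every $\alpha>1$, there is an unbiased $(\alpha,\epsilon)$-RDP $b$-bit SecAgg protocol with*
$$\mathcal E\lesssim\begin{cases}E_{\rm priv}+E_{\rm com},&\alpha\le2,\\[2pt]E_{\rm priv}+E_{\rm com}+E_{\rm priv}\big(t\log\frac{e+t}\epsilon\big)^\gamma,&\alpha>2.\end{cases}$$

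*Proof.* It suffices to choose $K$ and $p$ with
$$K\psi(p/n)\lesssim\epsilon p,\qquad K\log(ep/K)\lesssim b.\tag{2}$$
Indeed, multiplying $K$ by a small constant then meets both budgets, by Theorem 4.1 and Lemma 4.2.

*First choice.* Take $p=d$ and $K=\min\{1/E_{\rm com},\ \epsilon d/\psi(d/n)\}$. Then $K\le b\le d$, and if $d>n$ then $K\le\epsilon n$. So $K\le\min\{n,p\}$. Condition (2) holds because $K\log(ed/K)$ increases on $(0,d]$ and is at most $2b$ at $K=1/E_{\rm com}$. Theorem 5.2 gives
$$\mathcal E\lesssim E_{\rm com}+\frac{\psi(d/n)}{\epsilon d}.\tag{3}$$
For $\alpha\le2$ the last term equals $E_{\rm priv}$, and we are done.

For $\alpha>2$, put $\Lambda=\max\{1,t\log\frac{e+t}\epsilon\}$ and $\theta=\Lambda^{1/(\alpha-1)}$. If $d\le n\theta$, the last term of (3) is at most $E_{\rm priv}\theta^{\alpha-2}=E_{\rm priv}\Lambda^\gamma$, as required.

*Second choice.* If $d>n\theta$, take $p=\lceil n\theta\rceil$ and $K=n\epsilon/\Lambda$. Then $K\psi(p/n)/p\lesssim K\theta^{\alpha-1}/n=\epsilon$. Also $p/K\le2\Lambda^2/\epsilon$, so $\log(ep/K)\lesssim\log\frac{e+t}\epsilon\le b/K$. Thus (2) holds, and $d/(Kp)\le E_{\rm priv}\Lambda/\theta=E_{\rm priv}\Lambda^\gamma$. ∎

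Under the second choice, a smaller bit budget calls for a *larger* projected dimension. The bits are saved by making the projected table sparser.

### 5.3. Lower Bound

Fix an aligned $b$-bit curator scheme with error $\mathcal E<\infty$. Take positive integers $u$ and $g$ with $ug\le n$ and $g\le d$, and put $w=\lfloor d/g\rfloor$. Form $g$ disjoint groups of $u$ users and $g$ disjoint blocks of $w$ coordinates.

Independently for each $i$, let $\zeta_i$ be uniform among the $2w$ signed unit vectors of block $i$. Give $\zeta_i$ to every user of group $i$, and give zero to all other users. As gradient matrices, these inputs have rank at most one.

Let $Q$ be the law of $T=(n/u)\hat\mu$, and let $P_{i,z}$ be its law given $\zeta_i=z$. Now draw $(i,z)$ uniformly and, independently, $T\sim Q$. Define
$$L=\frac{dP_{i,z}}{dQ}(T),\qquad R=L-1.$$

**Lemma 5.4.** *Suppose that changing the inputs of one group changes the law of $\hat\mu$ by at most $3/4$ in total variation. Then, for $1\le\tau\le\infty$,*
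$$\frac{u^2d}{n^2\mathcal E}\lesssim\mathbb E[R^2;R\le\tau]+w\,\mathbb E[L;R>\tau].\tag{4}$$
*For $1\le\tau<\infty$, moreover,*
$$\mathbb E[R^2;R\le\tau]\le\frac{2\tau}{\log(1+\tau)}\cdot\frac bg.\tag{5}$$

The proof is in Appendix B. By (4), accuracy forces the likelihood ratio to fluctuate. By (5), moderate fluctuations cost bits. Privacy controls the large ones.

**Theorem 5.5.** *Every aligned $(\alpha,\epsilon)$-RDP $b$-bit curator scheme has*
$$\mathcal E\gtrsim\begin{cases}E_{\rm priv}+E_{\rm com},&1<\alpha\le2,\\[2pt]E_{\rm priv}+E_{\rm com}+E_{\rm priv}\big(t\log(e+t)\big)^\gamma,&\alpha>2.\end{cases}$$

*Proof. Compression term.* We use Schütt's (1984) estimate of entropy numbers. For $\log_2d\le s\le2d$, covering the unit $\ell_1$ ball by $2^s$ Euclidean balls requires radius $\gtrsim\sqrt{\log(1+d/s)/s}$. Hence the ball contains $2^{b+1}$ points at pairwise distance at least $r_0\gtrsim\sqrt{E_{\rm com}}$.

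Give all users the same uniformly random one of these points. For each $W$ there are at most $2^b$ outputs, and each is at distance less than $r_0/2$ from at most one point. Thus $\mathcal E\ge r_0^2/8$. This step does not use privacy.

*Privacy term.* Take $u=1$ and $g=\min\{n,d\}$. Pinsker's inequality bounds the total variation by $\sqrt{\epsilon/2}<3/4$, so Lemma 5.4 applies. The laws $P_{i,z}$ and $Q$ are mixtures, with common weights, of output laws on neighboring datasets. Joint convexity and (1) give
$$\mathbb E\psi(R)\lesssim\epsilon.\tag{6}$$
If $\alpha\ge2$, use (4) with $\tau=\infty$ and $R^2\le\psi(R)$. If $\alpha<2$, use $\tau=w\le\max\{1,d/n\}$. Both terms on the right of (4) are then $\lesssim\epsilon w^{2-\alpha}$. In either case $\mathcal E\gtrsim E_{\rm priv}$.

*Joint term.* Let $\alpha>2$. For $t<1$ the joint term is $\lesssim E_{\rm priv}$, so assume $t\ge1$.

Suppose first that $d\ge n$. Then $g=n$ and $b/g=\epsilon/t$. Put $\tau=(t\log(e+t))^{1/(\alpha-1)}$, so that $\log(1+\tau)\gtrsim\log(e+t)$. Splitting $\mathbb ER^2$ at $\tau$ and using (5) and (6), we get
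$$\mathbb ER^2\lesssim\frac{\epsilon\tau}{t\log(e+t)}+\epsilon\tau^{2-\alpha}=2\epsilon\big(t\log(e+t)\big)^{-\gamma}.$$
The untruncated form of (4) now gives the claim.

If $d<n$, the weighted AM–GM inequality bounds the joint term by
$$E_{\rm priv}+\frac d{nb}\log(e+t)\le E_{\rm priv}+\frac d{nb}\Big(\log\frac nd+\log\Big(e+\frac db\Big)\Big)\lesssim E_{\rm priv}+E_{\rm com}.\qquad∎$$

### 5.4. Pure and Approximate Privacy

The joint term is not an artifact of fixing one Rényi order.

**Theorem 5.6.** *Let $1/n\le\epsilon\le1$ and $0\le\delta\le\epsilon/d$. Every aligned $(\epsilon,\delta)$-DP $b$-bit curator scheme has*
$$\mathcal E\gtrsim\frac d{n^2\epsilon^2}+E_{\rm com}+\frac d{n\epsilon b}.$$
*There is an unbiased $(\epsilon,0)$-DP $b$-bit SecAgg protocol with*
$$\mathcal E\lesssim\frac d{n^2\epsilon^2}+E_{\rm com}+\frac d{n\epsilon b}\log(e+t).$$

The proof is in Appendix C.

**Corollary 5.7.** *Let $\epsilon=1$, $d\ge n^2$ and $n\ge C_0\log(2nd)$. Unbiased error $O(d/n^2)$ is achievable with $O(\log d)$ bits under RDP of order two, and hence without privacy. It costs $\Theta(n)$ bits under RDP of any fixed order $\alpha>2$, and under $(1,\delta)$-DP with $\delta\le1/d$.*

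*Proof.* Here $E_{\rm com}\lesssim1\le d/n^2$ for every permitted $b$. The joint terms in Theorems 5.3, 5.5 and 5.6 are $O(d/n^2)$ exactly when $t=O(1)$. ∎

DPMF-RP reports its experimental budgets at $\alpha=2$. The corollary shows that this order alone is a weak basis for comparing compressed mechanisms, since it permits savings that every higher order forbids.

## 6. Conclusion and Future Work

For unbiased aggregation of $\ell_1$-clipped gradients, the prices of privacy and compression add up to Rényi order two and interact above it. The interaction has exponent $(\alpha-2)/(\alpha-1)$, and exponent one under pure or approximate privacy. For fixed $\alpha$ and $\epsilon$, one round of SecAgg matches a trusted curator with the same bit budget up to constants.

Two logarithmic gaps remain: a factor of at most $\log(e/\epsilon)$ for $\alpha>2$, and a factor $\log(e+t)$ in Theorem 5.6. Our results concern a single aggregation round. Whether the joint term also limits the final loss of a complete MF training procedure is open.

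## References

Anonymous. Differentially private matrix factorization with secure aggregation and random projection. Manuscript submitted to ICML.

Aumüller, M., Lebeda, C. J., and Pagh, R. Differentially private sparse vectors with low error, optimal space, and fast access. *CCS*, 2021.

von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

Balle, B., Bell, J., Gascón, A., and Nissim, K. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

Bonawitz, K., et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

Chapman, D. G. and Robbins, H. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 1951.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. *Theoret. Comput. Sci.*, 2004.

Chen, W.-N., Kairouz, P., and Özgür, A. Breaking the communication-privacy-accuracy trilemma. arXiv:2007.11707, 2020.

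Chen, W.-N., Choquette-Choo, C. A., Kairouz, P., and Suresh, A. T. The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761, 2022a.

Chen, W.-N., Özgür, A., and Kairouz, P. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022b.

Chen, W.-N., Özgür, A., Cormode, G., and Bharadwaj, A. The communication cost of security and privacy in federated frequency estimation. *AISTATS*, 2023. arXiv:2211.10041.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

Epasto, A., Lyu, X., and Manurangsi, P. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

Eppstein, D. and Goodrich, M. T. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE TKDE*, 2011.

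Feldman, V., McMillan, A., and Talwar, K. Hiding among the clones. *FOCS*, 2021.

Gascón, A., Kairouz, P., Sun, Z., and Suresh, A. T. Federated heavy hitter recovery under linear sketching. arXiv:2307.13347, 2023.

Girgis, A. M., Data, D., Diggavi, S., Suresh, A. T., and Kairouz, P. On the Rényi differential privacy of the shuffle model. *CCS*, 2021.

Goryczka, S. and Xiong, L. A comprehensive comparison of multiparty secure additions with differential privacy. *IEEE TDSC*, 2015.

Larsen, K. G., Pagh, R., and Tětek, J. CountSketches, feature hashing and the median of three. *ICML*, 2021.

Luo, Q., Wang, Y., and Yi, K. Frequency estimation in the shuffle model with almost a single message. *CCS*, 2022.

Mironov, I. Rényi differential privacy. *CSF*, 2017.

Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

Pagh, R. and Thorup, M. Improved utility analysis of private CountSketch. arXiv:2205.08397, 2022.

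Rosenthal, H. P. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 1970.

Schütt, C. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*, 1984.

Shvets, A. The critical Rényi order for sharp minimax channel design. arXiv:2603.21197, 2026.

## A. Proof of Theorem 4.1

By composition and post-processing, it suffices to treat one table. Let the two datasets differ in user 1.

**Reduction to clones.** Write $\bot$ for the absence of a token. User $i$'s report has law $\nu_i=(1-\eta)\delta_\bot+\eta\pi_{i,r}$. Put $\nu_0=(1-\eta)\delta_\bot+\eta U$. Since $\nu_i\ge\nu_0/2$, each user $i\ge2$ can generate her report by tossing a fair coin. On heads she samples $\nu_0$, and on tails she samples $2\nu_i-\nu_0$.

Condition on these coins, and let $M-1$ be the number of heads. Randomly permute the reports of those users and user 1, obtaining $y_1,\dots,y_M$. The table is a randomized function of this list, and the function is the same for both datasets.

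Relative to $\nu_0^{\otimes M}$, the list has density $\Phi=\frac1M\sum_sf(y_s)$, where $f=d\nu_1/d\nu_0$. Define $f'$ and $\Phi'$ in the same way for the second dataset, and put $\Delta=\Phi-\Phi'$. Since $\Phi'\ge1/2$, equation (1) bounds the conditional value of $e^{(\alpha-1)D_\alpha}-1$ by a constant times
$$\mathbb E_0[\Phi'\psi(\Delta/\Phi')]\lesssim\mathbb E_0\psi(\Delta),$$
where $\mathbb E_0$ is expectation under $\nu_0^{\otimes M}$.

**Moments.** Under $\nu_0$, the variable $X=f-f'$ is centered, with $|X|\le2p$ and $\mathbb E|X|\le2\eta$. Hence $\mathbb E|X|^s\le2\eta(2p)^{s-1}$ for $s\ge1$. With $\vartheta=p/M$, this gives $\mathbb E_0\Delta^2\lesssim\eta\vartheta$.

For independent copies $X_1,\dots,X_M$, the inequalities of Rosenthal (1970) and of von Bahr and Esseen (1965) state that
$$\mathbb E\Big|\sum_sX_s\Big|^\alpha\lesssim\begin{cases}(M\,\mathbb EX^2)^{\alpha/2}+M\,\mathbb E|X|^\alpha,&\alpha\ge2,\\M\,\mathbb E|X|^\alpha,&1<\alpha\le2.\end{cases}$$

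For $\alpha\ge2$, we have $\psi(\Delta)\le\Delta^2+|\Delta|^\alpha$ and $(\eta\vartheta)^{\alpha/2}\le\eta\max\{\vartheta,\vartheta^{\alpha-1}\}$. So $\mathbb E_0\psi(\Delta)\lesssim\eta\max\{\vartheta,\vartheta^{\alpha-1}\}$.

For $\alpha<2$, we have $\psi(\Delta)=\min\{\Delta^2,|\Delta|^\alpha\}$. So $\mathbb E_0\psi(\Delta)\lesssim\eta\min\{\vartheta,\vartheta^{\alpha-1}\}$.

In both cases,
$$\mathbb E_0\psi(\Delta)\lesssim\eta\,\frac{\psi(\vartheta)}\vartheta\le\Big(\frac nM\Big)^\alpha\frac Kp\,\psi\Big(\frac pn\Big).$$

**Averaging.** Since $M-1\sim\operatorname{Bin}(n-1,1/2)$, the probability that $M<n/4$ is exponentially small in $n$. Thus $\mathbb E(n/M)^\alpha\lesssim1$. Joint convexity removes the conditioning, and $\log(1+x)\le x$ completes the proof. ∎

## B. Proof of Lemma 5.4

**Second moment of the estimate.** Put $S=\sum_i\zeta_i$, so that $\|S\|^2=g$ and $\mathbb E\|T-S\|^2\le n^2\mathcal E/u^2$. For a coordinate $j$ in block $i$, the total variation hypothesis gives
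$$P_{i,e_j}(T_j\le0)+P_{i,-e_j}(T_j>0)\ge\tfrac14.$$
On either event, coordinate $j$ has squared error at least one. So each block contributes at least $1/8$ to $\mathbb E\|T-S\|^2$. It follows that
$$\Gamma:=\frac{\mathbb E\|T\|^2}g\le\frac{2\,\mathbb E\|T-S\|^2+2g}g\le\frac{18\,n^2\mathcal E}{u^2g}.\tag{7}$$

**Proof of (4).** On the probability space that defines $L$, put $X=\langle T,z\rangle$. By sign symmetry, $\mathbb EX=0$. Weighting by $L$ restores the joint law of $T$ and $\zeta_i$. Hence alignment gives $\mathbb E[LX]=\mathbb E\langle T,S\rangle/g\ge1/2$. Since the blocks are disjoint,
$$\mathbb EX^2\le\frac\Gamma w,\qquad\mathbb E[LX^2]=\frac1g\sum_i\mathbb E\langle T,\zeta_i\rangle^2\le\Gamma.$$
On $\{R>\tau\}$ we have $0<R\le L$. Two applications of Cauchy–Schwarz now give
$$\frac12\le\mathbb E[RX]\le\sqrt{\frac\Gamma w\,\mathbb E[R^2;R\le\tau]}+\sqrt{\Gamma\,\mathbb E[L;R>\tau]}.$$
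Square this inequality, then use (7) and $gw\ge d/2$.

**Proof of (5).** Let $\phi(x)=(1+x)\log(1+x)-x\ge0$. The $\zeta_i$ are independent of each other and of $W$, so
$$g\,\mathbb E\phi(R)=\sum_iI(\zeta_i;T)\le I(\zeta;T)\le I(\zeta;Y\mid W)\le b.$$
The ratio $\phi(x)/x^2=\int_0^1\frac{1-s}{1+sx}\,ds$ decreases on $[-1,\infty)$. By concavity, $\phi(\tau)=\int_0^\tau\log(1+s)\,ds\ge\frac\tau2\log(1+\tau)$. Therefore $x^2\le2\tau\phi(x)/\log(1+\tau)$ on $[-1,\tau]$, and (5) follows. ∎

## C. Proof of Theorem 5.6

### C.1. Lower Bound

The term $E_{\rm com}$ was proved without using privacy. For the other terms, take $u=\lfloor1/\epsilon\rfloor$ and $g=\min\{d,\lfloor n/u\rfloor\}$.

Group privacy gives $(u\epsilon,\,ue^{u\epsilon}\delta)$-DP for one group, and hence $(1,e/d)$-DP. The total variation is then at most $1-1/e+1/d$. This is below $3/4$ because $C_0$ is large, so Lemma 5.4 applies.

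Averaging gives $P_{i,z}(A)\le eQ(A)+e/d$ for every event $A$. For $A=\{dP_{i,z}/dQ>2e\}$ we also have $eQ(A)\le P_{i,z}(A)/2$, so $P_{i,z}(A)\le2e/d$. With $\tau=2e-1$, Lemma 5.4 yields
$$\frac d{n^2\epsilon^2\mathcal E}\lesssim\min\Big\{1,\frac bg\Big\}+\frac1g\lesssim\min\Big\{1,\frac bg\Big\}.$$
This proves $\mathcal E\gtrsim d/(n\epsilon)^2$. If $d\ge n\epsilon$, then $g\gtrsim n\epsilon$, and so $\mathcal E\gtrsim d/(n\epsilon b)$. Otherwise $d/(n\epsilon b)\le E_{\rm com}$.

### C.2. Upper Bound

For a small absolute constant $c\le1/32$, set
$$p=\min\{d,\lceil n\epsilon\rceil\},\qquad K=c\min\Big\{p,\frac b{\log(e+p/b)}\Big\},\qquad B=\lceil130K\rceil,$$
$$\lambda=\frac{8K}{n\epsilon},\qquad\xi=\frac1{2n^2},\qquad H=b+\lceil\log_2(64pn^3)\rceil.$$
Then $p\le2n\epsilon$, $K\ge c$ and $\eta,\lambda\le1/2$. We make two changes to Algorithm 1.

1. **Geometric noise.** The law $\Pr[s]=(1-\lambda)\lambda^s$ on $\mathbb N$ is the law of a sum of $n$ i.i.d. negative binomial shares (see Goryczka and Xiong, 2015). Each user adds one independent share, capped at $H$, to every cell of every table. Let $N$ be the total noise in a table. The server keeps $Z+N$ on the event $F=\{|Z|+|N|\le B\}$ and divides by $\tilde K=\mathbb E[|Z|1_F]$.
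2. **Uniform mixing.** With probability $\xi$, user 1 replaces her whole message by a uniform element of $G$. This is a standard way to remove a tiny additive privacy term. The server decodes invalid codewords as zero tables and divides its final estimate by $1-\xi$.

**Communication.** Use the code of Lemma 4.2 with counter modulus $n(1+2pH)+1$, so that the counter never wraps. The cost is $O(K\log(ep/K)+\log(2nd))$ bits. This is at most $b$ for small $c$ and large $C_0$.

**Privacy.** First omit the cap and the mixing. Let $Q_0$ be the law of a noisy table without user 1's token. For every table $z$ and cell $\omega$, we have $Q_0(z-e_\omega)\le Q_0(z)/\lambda$. Indeed, this holds for geometric noise and is preserved by convolution.

Whatever user 1 holds, the probability of $z$ therefore lies between $(1-\eta)Q_0(z)$ and $(1-\eta+\eta/\lambda)Q_0(z)$. The likelihood ratio is at most $1+2\eta/\lambda=1+\epsilon/4$ per table, and at most $e^\epsilon$ for all four.

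The cap changes the outcome with probability at most $\delta_0=8p2^{-H}$. So the laws of the sum on neighboring datasets satisfy $P(y)\le e^\epsilon P'(y)+4\delta_0$. Mixing replaces $P(y)$ by $(1-\xi)P(y)+\xi/|G|$. Our choice of $H$ gives $4\delta_0\le\epsilon\xi2^{-b}\le(e^\epsilon-1)\xi/|G|$, so the result is $(\epsilon,0)$-DP.

**Utility.** Condition on no mixing. Capping a share increases neither its mean nor its variance. Each noise cell therefore has mean at most $2\lambda$ and variance at most $4\lambda$. Hence $|Z|+|N|$ has mean at most $65K$ and variance $O(K)$. As in Lemma 5.1, $\tilde K\ge K/2$ and $\Pr[F^c]\lesssim1/K$.

The event $F$ depends only on the number of contributors and on $|N|$. By symmetry, the normalized table has mean $\bar\pi+\kappa U$, where $\kappa$ depends on neither the data nor the hashes. Since $U\le2\bar\pi$, the variance calculation of Lemma 5.1 still gives $O(\langle f^2,\bar\pi\rangle/K)$.

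The offset $\kappa U$ cancels in $\hat\mu_{r,j}$ and in $\ell_{1,j}-\ell_{2,j}$. So the proof of Theorem 5.2 gives mean $\mu$ and error $O(d/(Kp))$ before the final division.

When mixing occurs, $Y$ is uniform and independent of the public randomness. Each output coordinate is $\sigma_{r(j)}(j)$ times a function of $(Y,h)$, and $r(j)$ is also a function of $(Y,h)$. The output thus has mean zero, and its coordinates are bounded by $2B/\tilde K=O(1)$.

After division by $1-\xi$, the estimate is exactly unbiased, with
$$\mathcal E\lesssim\frac d{Kp}+\xi d\lesssim\frac d{p^2}+\frac{d\log(e+p/b)}{pb}+\frac d{n^2}.$$
If $p=d$, the first two terms are $O(E_{\rm com})$. Otherwise $p\asymp n\epsilon$, which gives the stated bound. ∎
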